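\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,a4wide,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newtheorem{insight}{Managerial insight}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{The restricted Erlang-R queue with triage: When the order of admission beats square-root safety capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
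\maketitle

\begin{abstract}
In a hospital ward with returning patients, beds and nurses are limited at the same time, and the standard prescription adds a square-root hedge to the offered load of each. We ask how much of this hedge is necessary when the ward may choose whom to admit from its holding room. We consider a restricted Erlang-R model with arrival rate $\lambda$, several patient types and server pools, and finite Markovian care pathways whose phases are observed. Service may be preempted and resources may be kept idle. Admission that ignores the types needs a hedge of order at least $\sqrt\lambda$ merely to be stable. For the best policy, the answer is decided by a matrix of Laplace transforms that generalizes the fraction of needy time. If this matrix loses column rank in the open right half-plane, the smallest stabilizing hedge has order $\sqrt\lambda$. If it has full column rank in the closed right half-plane, the order is exactly $\lambda^{(d-1)/(2d-1)}$ for an explicit integer $d\ge2$, and we determine the trade-off between hedge and mean holding time up to a factor $\lambda^\varepsilon$. Rank loss on the imaginary axis alone is left open. In the original restricted Erlang-R model, a noisy triage flag for patients who need many visits lowers the hedge from order $\lambda^{1/2}$ to order $\lambda^{1/3}$, while the mean waiting times still vanish.
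\end{abstract}

\section{Introduction}

A single pool of servers needs very little spare capacity to be stable. In the Erlang-C model any surplus over the offered load $R$ suffices, and the square-root rule $s=R+\beta\sqrt R$ is used to obtain short delays \cite{HW,BMR}. Matters change when a customer holds one resource throughout her stay and needs another from time to time, as a patient does with a bed and a nurse. If few of the admitted patients need care, nurses are idle although the ward is full. If many do, beds are taken by patients who make no progress. Capacity is lost in both cases, however many patients are waiting outside. In this paper we determine how much of this loss is unavoidable.

\medskip\noindent
\textbf{The restricted Erlang-R model.}
Van Leeuwaarden, Mathijsen, Sloothaak \& Yom-Tov \cite{LMSY} describe this situation by a ward with $n$ beds and $s$ nurses; see also the revised version \cite{YSL}. An admitted patient is \emph{needy} until a nurse has served her, at rate $\mu$. She then leaves with probability $1-p$, or becomes \emph{content} and turns needy again at rate $\delta$. In the model with holding, patients arrive at rate $\lambda$ and wait for a bed in order of arrival. With $R_1=\lambda/((1-p)\mu)$ and the fraction of needy time $r=\delta/(\delta+p\mu)$, the authors propose the two-fold rule
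\begin{equation}\label{eq:twofold}
s=R_1+\beta\sqrt{R_1},\qquad n=R_1/r+\gamma\sqrt{R_1/r}.
\end{equation}
They also show that the ward cannot carry the full load $\min\{s,rn\}$ that its two resources could carry separately.

\medskip\noindent
\textbf{The holding room as a control.}
In \eqref{eq:twofold} the fraction $r$ is a given. In practice something is known about the patients in the holding room. Triage in an emergency department can estimate how many interactions with a physician a patient will need \cite{Sag}, and a medical unit knows the diagnoses on its waiting list. A ward whose nurses are about to run out of work can then admit patients who will supply it, and postpone the others briefly. Nobody is rejected, so the long-run case mix and the offered loads stay the same. Only the order of admission changes.

\subsection{Contributions}

We study a ward with finitely many patient types and server pools, in which patients follow finite Markovian pathways that begin with a service. The controller observes the phases of these pathways and may preempt service or keep resources idle (\S\ref{sec:model}). Every resource receives its offered load plus a hedge $h$, and $h^*(\lambda)$ denotes the smallest hedge for which some policy is stable.

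Our main result, Theorem~\ref{thm:hedge}, gives the order of $h^*(\lambda)$ in terms of the matrix $G(z)$ of discounted resource usage per type. If $G$ loses column rank somewhere in $\re z>0$, then $h^*(\lambda)\asymp\sqrt\lambda$. If $G$ has full column rank throughout $\re z\ge0$, and its smallest singular value decays like $z^{-d}$, then
\[
h^*(\lambda)\asymp\lambda^{(d-1)/(2d-1)}.
\]
Each of the exponents $\frac13,\frac25,\frac37,\ldots$ occurs. Only wards whose matrix loses rank on the imaginary axis, and nowhere to its right, remain unclassified. In the full-rank case, Theorem~\ref{thm:wait} gives the smallest mean holding time for hedges between this order and $\sqrt\lambda$, up to a factor $\lambda^\varepsilon$. The lower bounds hold for all non-anticipating policies, and the upper bounds are attained by an explicit feedback policy (\S\ref{sec:dim}).

These results lead to the following insights for large wards (\S\ref{sec:analysis}).
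\begin{itemize}
\item If admission ignores the types, no scheduling of the servers makes the ward stable with a hedge $o(\sqrt\lambda)$.
\item In the model of \cite{LMSY}, one noisy bit that tells whether the number of visits exceeds a threshold reduces the necessary hedge to order $\lambda^{1/3}$.
\item For two Erlang-R classes with different fractions of needy time, the exponent is $\frac13$, $\frac25$ or $\frac12$. A comparison of the two rates $p_k\mu_k$ decides which.
\item To beat the square root, a ward must distinguish at least as many types as it has critically loaded resources.
\end{itemize}

\section{Literature review}

Interrupted service in a ward was modeled by de V\'ericourt \& Jennings \cite{VJ} as a closed network with $n$ patients and $s$ nurses. They analyzed the regime in which $s-rn$ is of order $\sqrt n$. Yom-Tov \& Mandelbaum \cite{YM} introduced the open Erlang-R model, and Campello et al.\ \cite{CIS} studied caseload limits. The closest work to ours is \cite{LMSY}, which derives the stability condition of the model with holding, many-server limits for the model with blocking, and a heuristic that links the two. The model with holding is a semi-open network. For such networks with first-come-first-served admission, the stability threshold is the throughput of the saturated closed network; see \cite{Otten} and the references there. We also work with a saturated ward, but control the mix of patients who enter it.

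Choosing whom to admit in order to balance resources is a classical idea. Wein \cite{Wein} developed it for networks of single servers in heavy traffic, and Helm \& Van Oyen \cite{HV} and Barz \& Rajaram \cite{BR} for elective hospital admissions. We are not aware of earlier results on the order of the safety capacity that such control requires in a many-server ward.

\medskip\noindent
\textbf{Below the square-root scale.}
For a single pool, Atar \cite{Atar} studies a regime with bounded spare capacity. Atar, Mandelbaum \& Shaikhet \cite{AMS} show that routing on the fluid scale can remove diffusion-scale queues, over finite horizons, in certain parallel-server systems. A cube-root loss appears in the dynamic pricing problem of Kim \& Randhawa \cite{KR}. For discrete-time restless bandits, Hong et al.\ \cite{Hong} obtain exponentially small optimality gaps under conditions that include local stability, and a square-root lower bound for a class of locally unstable instances. Our rank condition plays the role of their local stability. The intermediate exponents arise here because time is continuous and an admission decision takes effect gradually.

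\medskip\noindent
\textbf{Tools from control theory.}
That zeros in the right half-plane limit the accuracy of linear regulators goes back to Kwakernaak \& Sivan \cite{KS}. Our policy uses a normal form in the manner of Morse \cite{Morse}, the controllability function of Korobov \cite{Korobov}, and the idea of uniting a local and a global controller \cite{Prieur}. We prove the versions that we need. From this literature we quote only the stabilizability test of Hautus \cite{Hautus}.

\section{Models and performance measures}\label{sec:model}

\subsection{A ward with patient types}

The ward has $s_0=n$ beds and $I\ge1$ stations, with $s_i$ servers at station $i$. Each admitted patient occupies a bed and is in a phase from a finite set $\cJ$, which is partitioned into non-empty sets $\cJ_0,\cJ_1,\ldots,\cJ_I$. Patients in $\cJ_0$ are content and are always \emph{active}. Patients in $\cJ_i$, $i\ge1$, are needy and are active only while a server of station $i$ attends to them. An active patient in phase $j$ moves to phase $l\ne j$ at rate $T_{jl}$ and leaves at rate $\nu_j$. We choose the diagonal of $T$ so that $T\one=-\nu$.

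Types are identified with their initial phases, which form a set $\cK$ of needy phases. Patients of type $k$ join the holding room according to independent Poisson processes of rates $\lambda f_k>0$, where $\sum_kf_k=1$. Vectors indexed by $\cK$ are regarded as row vectors on $\cJ$ that vanish outside $\cK$. We assume that every phase can be reached from $\cK$ and that the exit can be reached from every phase. Then the eigenvalues of $T$ have negative real parts, and the vector $m=f(-T)^{-1}$ of mean active times is strictly positive.

Let $D$ be the matrix whose columns are $D_0=\one$ and the indicators $D_i$ of $\cJ_i$, $1\le i\le I$. These columns are linearly independent. The offered loads and the capacities are
\begin{equation}\label{eq:cap}
R_i=\lambda\, mD_i,\qquad s_i=\lfloor R_i+h\rfloor,\qquad i=0,\ldots,I,
\end{equation}
where $h\ge0$ is the \emph{hedge}. The model of \cite{LMSY} has one needy phase, one content phase and $R_0=R_1/r$.

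The system starts empty. The row vectors $H(t)$, $Z(t)$ and $B(t)$ count the holding, admitted and active patients, and $A(t)$ counts the admissions up to time $t$. A \emph{policy} chooses $A$ and $B$, subject to $H\ge0$, $Z\one\le n$, $0\le B\le Z$, $B_j=Z_j$ on $\cJ_0$ and $BD_i\le s_i$. These processes are adapted to a filtration $(\mathcal F_t)$ under which the arrivals are Poisson, and the phase changes and departures occur one at a time with intensities $B_jT_{jl}$ and $B_j\nu_j$. A policy may thus use the whole history, randomize, preempt and idle. It cannot reject patients or send them back to the holding room.

We call a policy \emph{blind} if, for every $l$, the type of the $l$-th admitted patient has law $f$ and is independent of the first $l$ admission times and the first $l-1$ admitted types, taken together. Admitting patients in order of arrival whenever a bed is free is blind, however the servers are scheduled on the basis of the admitted patients' phases.

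\subsection{Performance measures}

A policy is \emph{stable} if $\E[H(t)\one]/t\to0$ as $t\to\infty$. We put
\[
h^*(\lambda)=\inf\{h\ge0:\text{ some policy is stable under \eqref{eq:cap}}\}.
\]
For a non-negative process $X$, let $\av X=\limsup_{t\to\infty}t^{-1}\int_0^t\E X(t')\,dt'$. In line with Little's law, we define the mean holding time and the mean total wait inside the ward by
\[
W_H=\av{H\one}/\lambda,\qquad W_Q=\av{(Z-B)\one}/\lambda .
\]
We let $\lambda\to\infty$ while $T$, $f$ and the partition of $\cJ$ stay fixed. Positive constants $c$ and $C$ may change from line to line, but never depend on $\lambda$, $h$ or the policy. We write $a\asymp b$ if $cb\le a\le Cb$, and $|\cdot|$ for the Euclidean norm.

\subsection{Conservation bounds}

Stability fixes the average use of every resource.

\begin{proposition}\label{prop:slack}
Under every stable policy, $t^{-1}\E\int_0^tB(t')\,dt'\to\lambda m$. Consequently $\av{s_i-BD_i}\le h$ for $i=0,\ldots,I$, and $W_Q\le h/\lambda$.
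\end{proposition}

The proof is in Appendix~\ref{app:lower}. A stable ward with a small hedge therefore has short internal waits automatically. The difficulty is that it must keep the use of all resources within $O(h)$ of their capacities simultaneously.

\section{Safety capacity below the square-root scale}

\subsection{The discounted usage matrix}

For complex $z$ with $\re z\ge0$, let $G(z)$ consist of the rows $k\in\cK$ of $(z-T)^{-1}D$. The entry $G_{ki}(z)$ is the Laplace transform of the probability that a patient of type $k$ who never waits is using resource $i$ at time $t$ after her admission. Define
\[
\sigma(z)=\min\{|G(z)\kappa|:\ \kappa\in\mathbb C^{I+1},\ |\kappa|=1\}.
\]
We call the ward \emph{rigid} if $\sigma(z)=0$ for some $z$ with $\re z>0$, and \emph{steerable} if $\sigma(z)>0$ for all $z$ with $\re z\ge0$. Neither property depends on the case mix $f$.

\begin{remark}
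For $I=1$, put $r_k(z)=G_{k1}(z)/G_{k0}(z)$. The denominator does not vanish, because the length of stay has a density. The number $r_k(0)$ is the fraction of needy time of type $k$, and $\sigma(z)=0$ means that all types have the same discounted fraction $r_k(z)$.
\end{remark}

The indicator of $\cJ_0$ lies in the column space of $D$ and vanishes on $\cK$. Hence $\sigma(z)\le Cz^{-2}$ for real $z\ge1$ in every ward. The product of the $j$ largest singular values of $G(z)$ is comparable to its largest $j\times j$ minor in absolute value, and the minors are rational in $z$. A steerable ward therefore has an integer $d\ge2$, its \emph{order}, such that
\begin{equation}\label{eq:order}
\sigma(z)\asymp z^{-d},\qquad z\ge1.
\end{equation}

A heuristic calculation suggests how $d$ affects the hedge. During a short time $\tau$, random transitions move the use of the resources by about $\sqrt{\lambda\tau}$. In the least responsive direction, admissions can move it by about $\lambda\tau^d$. The control catches up with the noise at $\tau\approx\lambda^{-1/(2d-1)}$, when the deviation is $\lambda^\theta$ with
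\[
\theta=\frac{d-1}{2d-1}.
\]
This calculation ignores the later effects of the patients who were admitted as a correction. In a rigid ward those effects require ever larger corrections, and the gain is lost.

\subsection{The smallest stabilizing hedge}

\begin{theorem}\label{thm:hedge}
For every ward as in \S\ref{sec:model} and all large $\lambda$, we have $c\lambda^{1/3}\le h^*(\lambda)\le C\lambda^{1/2}$. Moreover:
\begin{enumerate}[label=(\roman*),noitemsep]
\item A blind policy can be stable only if $h\ge c\sqrt\lambda$.
\item If the ward is rigid, then $h^*(\lambda)\asymp\sqrt\lambda$.
\item If the ward is steerable of order $d$, then $h^*(\lambda)\asymp\lambda^{(d-1)/(2d-1)}$.
\end{enumerate}
\end{theorem}

The lower bounds are proved in Appendix~\ref{app:lower}, the general upper bound in Appendix~\ref{app:sat}, and the upper bound in (iii) in Appendix~\ref{app:steer}.

\subsection{The price in holding time}

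Steering needs a stock of waiting patients to choose from. The next theorem shows how large this stock must be.

\begin{theorem}\label{thm:wait}
Let the ward be steerable of order $d$.
\begin{enumerate}[label=(\roman*)]
\item There is $c>0$ such that, for all large $\lambda$ and $1\le h\le c\sqrt\lambda$, every stable policy has
\[
W_H\ge\frac ch\Big(\frac{\lambda}{h^2}\Big)^{d-2}.
\]
\item For every $\varepsilon>0$ there is $C$ such that, for all large $\lambda$ and $C\lambda^\theta\le h\le\sqrt\lambda$, some stable policy has
\[
W_H\le\frac{\lambda^\varepsilon}h\Big(\frac{\lambda}{h^2}\Big)^{d-2}.
\]
\end{enumerate}
\end{theorem}

Part (i) is proved in Appendix~\ref{app:lower} and part (ii) in Appendix~\ref{app:steer}. At $h=C\lambda^\theta$ we obtain $W_H=O(\lambda^{\varepsilon-1/(2d-1)})$ and $W_Q=O(\lambda^{-d/(2d-1)})$. Both waits thus vanish at a capacity level where every blind policy is unstable. For $d=2$ the best holding time is $1/h$ up to the factor $\lambda^\varepsilon$, as in an Erlang-C queue with $h$ spare servers. Part (i) also shows the limit of the gain: a holding time of order $\lambda^{-1/2}$ still requires a square-root hedge.

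\section{Dimensioning and admission control}\label{sec:dim}

We now describe the policy behind the upper bounds. Let $\pi=m/(m\one)$, so that $n\pi$ is the ideal composition of a full ward. Since $\pi D_i=R_i/R_0<1$ for $i\ge1$, the capacities \eqref{eq:cap} satisfy
\begin{equation}\label{eq:share}
s_i\ge n\pi D_i,\qquad i=1,\ldots,I,
\end{equation}
once $h$ exceeds a constant.

The policy keeps every bed assigned. If it wants a type that is absent from the holding room, it uses a \emph{placeholder}. The bed then stays empty while the controller simulates a patient of that type, and a server idles whenever the simulated patient is in service. Initially all beds hold placeholders. In this section and in Appendices~\ref{app:sat} and~\ref{app:steer}, $Z$ and $B$ include the placeholders. Let $\cX$ be the space of row vectors $x$ on $\cJ$ with $x\one=0$, and $\cU$ the subspace of those that vanish outside $\cK$.

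\begin{algorithm}\label{alg}
\textsc{Case-mix steering.}\\
\textbf{Input}: A scale $\omega>0$, a feedback $u:\cX\to\cU$ and the current state $Z$.\\
\textbf{Output}: The allocation $B$ and the next admission.
\begin{enumerate}[noitemsep]
\item Give $\min\{Z_j,\lfloor n\pi_j\rfloor\}$ servers to each needy phase $j$. Assign the other servers of each station to its remaining needy patients, in a fixed order of the phases, until servers or patients run out.
\item Compute the deviation $x=(Z-n\pi)/\omega$.
\item When a bed is released, draw type $k$ with probability $f_k+\omega u_k(x)/(B\nu)$, evaluated just before the release.
\item Admit the longest-waiting patient of that type, or a placeholder if there is none.
\end{enumerate}
\end{algorithm}

Step 1 is feasible by \eqref{eq:share}. The neutral feedback $u=0$ stabilizes every ward with a hedge $C\sqrt\lambda$. For a steerable ward we use the feedback \eqref{eq:policy} of Appendix~\ref{app:steer}. Far from $n\pi$ it is neutral. Near $n\pi$ it computes a time $\tau$ within which the imbalance between the resources can be removed, and applies a linear correction whose gains grow as $\tau$ decreases.

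\section{Model analysis and managerial implications}\label{sec:analysis}

\subsection{The value of triage on the number of visits}

Following \cite{LMSY}, we measure the complexity of a patient by her number of visits $N$, where $\mathbb P(N>j)=p^j$ and $0<p<1$. Suppose that triage flags an arriving patient with probability $\varpi(N)$, independently of her service and content times. We assume that $\varpi$ is non-decreasing, not constant, and constant from some $j_0$ on. Any test for $\{N>j\}$ with fixed error rates that does better than guessing is an example. If the flags are ignored, the system is exactly the restricted Erlang-R model. We also allow a visit to consist of $a$ observed exponential stages of rate $a\mu$, so that $a=1$ gives the original model.

\begin{corollary}\label{cor:triage}
This ward is steerable of order $a+1$, so $h^*(\lambda)\asymp\lambda^{a/(2a+1)}$. In particular, the restricted Erlang-R model with such a flag has $h^*(\lambda)\asymp\lambda^{1/3}$.
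\end{corollary}

The proofs of this corollary and the next are in Appendix~\ref{app:cor}.

\begin{insight}
With exponential visits, a single weakly informative flag gives the cube-root law. Better tests or further categories cannot lower the exponent. More regular visits raise it towards $\frac12$, because the choice of patient then takes longer to have an effect.
\end{insight}

\subsection{Two patient classes and the role of $r$}

Let two Erlang-R classes with parameters $(\mu_k,\delta_k,p_k)$, $0<p_k<1$, share the beds and one pool of nurses. Write $r_k=\delta_k/(\delta_k+p_k\mu_k)$.

\begin{corollary}\label{cor:two}
If $r_1<r_2$, then
\[
h^*(\lambda)\asymp
\begin{cases}
\lambda^{1/3},&\text{if }p_1\mu_1>p_2\mu_2,\\
\lambda^{2/5},&\text{if }p_1\mu_1=p_2\mu_2,\\
\lambda^{1/2},&\text{if }p_1\mu_1<p_2\mu_2.
\end{cases}
\]
\end{corollary}

In the third case, class 2 needs more nursing per unit of bed time, yet becomes content at a higher rate. Admitting it shifts the balance between beds and nurses one way in the short run and the other way in the long run.

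\begin{insight}
The fractions of needy time fix the ratio of nurses to beds, but not the order of the hedge. Classes that differ only in their return probability, or only in their service rate, give the exponent $\frac13$. Classes that differ only in their content time give $\frac25$.
\end{insight}

\subsection{The number of resources}

If $|\cK|\le I$, then $G$ has fewer rows than columns and the ward is rigid. This includes the model of \cite{LMSY} without triage, where no policy improves on the order of the hedge in \eqref{eq:twofold}. On the other hand, $I+1$ types can suffice. To see this, add stations to the ward of Corollary~\ref{cor:triage}, each with its own type that pays it one exponential visit and leaves. After $D_0$ is replaced by the indicator of $\cJ_0$, the matrix $G$ is block diagonal with invertible blocks.

\begin{insight}
If beds, nurses and physicians are all critically loaded, two triage categories cannot beat the square root. At least three are needed.
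\end{insight}

\section{Conclusions and future research}

A square-root hedge is necessary for the stability of a ward under blind admission, and of a rigid ward under any policy. In a steerable ward, the order of admission reduces the necessary hedge to order $\lambda^{(d-1)/(2d-1)}$ while mean waits still vanish.

We have not determined the order of $h^*$ when $G$ loses rank only on the imaginary axis, as happens for two Erlang-R classes with $r_1=r_2$ and $p_1\mu_1\ne p_2\mu_2$. Our policy uses preemption and observes the phases, and we have not shown that the same exponents can be attained without these features. Finally, the results concern orders of growth. The constants, and hence the gain in a ward of a given size, remain to be found.

\appendix

\section{Proofs of the lower bounds}\label{app:lower}

\subsection{Proof of Proposition~\ref{prop:slack}}

Compensating the phase changes and departures gives
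\begin{equation}\label{eq:dyn}
Z(t)=A(t)+\int_0^tB(t')T\,dt'+M(t),
\end{equation}
where $M$ is a martingale. The process $Z$ is bounded, and stability means that $\E A(t)/t\to\lambda f$. Taking expectations and dividing by $t$ gives the first claim, and hence $\av{s_i-BD_i}=s_i-R_i\le h$. Finally, $(Z-B)\one\le s_0-BD_0$. \qed

\subsection{An inequality for all stable policies}

Fix $z_0$ with $\re z_0>0$. In a rigid ward we take $z_0$ to be a zero of $\sigma$. We may assume $h\le\lambda$, so that $n\le C\lambda$. By Fubini's theorem and $\E A(t)\one\le\lambda t$, for $a>0$ and any process $X\ge0$,
\begin{equation}\label{eq:avg}
\Big\langle\int_t^\infty e^{-a(t'-t)}X(t')\,dt'\Big\rangle\le\frac{\av X}a,\qquad
\Big\langle\int_{(t,\infty)}e^{-a(t'-t)}\,dA(t')\one\Big\rangle\le\frac\lambda a,
\end{equation}
where the averages are over $t$.

\begin{lemma}\label{lem:key}
Let $\lambda$ be large, $z\in\{z_0\}\cup[1,\lambda]$ and $a=\re z$. For $|\kappa|=1$ put
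\[
\psi=(z-T)^{-1}D\kappa,\qquad \hat A(t)=\int_{(t,\infty)}e^{-z(t'-t)}\,dA(t')\psi .
\]
Then, for every stable policy and every $b\in\mathbb C$,
\begin{equation}\label{eq:key}
\sqrt{\lambda/a}\le C\big(h+a\av{|\hat A-b|}\big).
\end{equation}
\end{lemma}

\begin{proof}
For these $z$ we have $|z|\asymp a$. Also $|\psi|\asymp1/a$, since $e^{Tt}$ is substochastic and $D$ has independent columns. Let $\mathbf s=(s_0,\ldots,s_I)$. From $T\psi=z\psi-D\kappa$ we get
\[
BT\psi=zZ\psi-\mathbf s\kappa+L,\qquad L=(\mathbf s-BD)\kappa-z(Z-B)\psi,
\]
and Proposition~\ref{prop:slack} gives $\av{|L|}\le Ch$. Apply the product rule and \eqref{eq:dyn} to $e^{-z(t'-t)}Z(t')\psi$, and let $t'\to\infty$. As $Z$ is bounded,
\[
\mathbf s\kappa/z-Z(t)\psi=\hat L(t)+\hat A(t)+\hat M(t),
\]
where $\hat L(t)=\int_t^\infty e^{-z(t'-t)}L(t')\,dt'$ and $\hat M(t)=\int_{(t,\infty)}e^{-z(t'-t)}\,dM(t')\psi$. The left side is $\mathcal F_t$-measurable and $\E[\hat M(t)\mid\mathcal F_t]=0$. Subtracting conditional expectations gives $\E|\hat M(t)|\le2\E|\hat L(t)|+2\E|\hat A(t)-b|$. By \eqref{eq:avg},
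\begin{equation}\label{eq:Mup}
\av{|\hat M|}\le Ch/a+2\av{|\hat A-b|}.
\end{equation}

For a lower bound, put $\gamma_j=\sum_{l\ne j}T_{jl}|\psi_l-\psi_j|^2+\nu_j|\psi_j|^2$. Then
\[
\E|\hat M(t)|^2=\E\int_t^\infty e^{-2a(t'-t)}\sum_jB_j(t')\gamma_j\,dt'.
\]
By Proposition~\ref{prop:slack}, the time average of this quantity converges to $\frac\lambda{2a}\sum_jm_j\gamma_j$. The quadratic form $\sum_jm_j\gamma_j$ in $\psi$ is positive definite, because $m>0$ and every phase leads to the exit. The limit is therefore at least $c|\psi|^2\lambda/a$.

The Burkholder--Rosenthal inequality \cite{LLP} implies that a martingale started at zero, with predictable quadratic variation at most $v$ and jumps at most $j$ in size, has fourth moment at most $C(v^2+j^4)$. Here $v\le C|\psi|^2\lambda/a$ and $j\le2|\psi|$. Since $a\le\lambda$, we get $\E|\hat M(t)|^4\le C|\psi|^4(\lambda/a)^2$. H\"older's inequality $\E X^2\le(\E X)^{2/3}(\E X^4)^{1/3}$, applied to $|\hat M|$ at a uniformly chosen time, yields $\av{|\hat M|}\ge c|\psi|\sqrt{\lambda/a}$. Together with \eqref{eq:Mup} this proves \eqref{eq:key}.
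\end{proof}

\subsection{The lower bounds in Theorem~\ref{thm:hedge}}

The restriction of $\psi$ to $\cK$ is $G(z)\kappa$. Choose $\kappa$ to attain $\sigma(z)$, and take $b=0$. Then \eqref{eq:avg} and \eqref{eq:key} give
\[
h\ge c\sqrt{\lambda/\re z}-\lambda\sigma(z).
\]
In a rigid ward, $z=z_0$ gives $h\ge c\sqrt\lambda$. Next suppose that $\sigma(z)\le Cz^{-d}$ for $z\ge1$, with $d\ge2$. Then $z=z_1\lambda^{1/(2d-1)}$ gives $h\ge(cz_1^{-1/2}-Cz_1^{-d})\lambda^\theta$, and the coefficient is positive for a large constant $z_1$. This proves the lower bound in (iii) and, with $d=2$, the bound $c\lambda^{1/3}$ for every ward.

For (i), let $\chi$ be the indicator of $\cJ_0$. For real $z\ge1$ choose the unit vector $\kappa$ so that $D\kappa$ is proportional to
\[
\chi-\frac{f(z-T)^{-1}\chi}{f(z-T)^{-1}\one}\,\one .
\]
Then $f\psi=0$. Since $\chi$ vanishes on $\cK$, the fraction is $O(1/z)$ and $|\psi_k|\le Cz^{-2}$ for $k\in\cK$. Under a blind policy, the contributions of different admissions to $\hat A(t)$ are orthogonal in $L^2$. Hence $\av{|\hat A|^2}\le Cz^{-4}\lambda/z$ by \eqref{eq:avg}, and \eqref{eq:key} gives $\sqrt{\lambda/z}\le Ch+Cz^{-1}\sqrt{\lambda/z}$. Taking $z$ to be a large constant proves (i). \qed

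\subsection{Proof of Theorem~\ref{thm:wait}(i)}

Let $z\in[1,\lambda]$ and let $\kappa$ attain $\sigma(z)$. Write $A=\Pi-H$, where $\Pi$ counts the arrivals. Integration by parts gives
\[
\hat A(t)=\int_{(t,\infty)}e^{-z(t'-t)}\,d\Pi(t')\psi+H(t)\psi-z\int_t^\infty e^{-z(t'-t)}H(t')\psi\,dt'.
\]
The first term has mean $b=\lambda f\psi/z$ and variance at most $\sigma(z)^2\lambda/z$. Therefore $\av{|\hat A-b|}\le\sigma(z)(\sqrt{\lambda/z}+2\av{H\one})$. By \eqref{eq:order} and \eqref{eq:key}, there is $C_0\ge1$ with
\[
\sqrt{\lambda/z}\le C_0h+C_0z^{1-d}\big(\sqrt{\lambda/z}+\av{H\one}\big).
\]
Take $z=\lambda/(4C_0h)^2$. If $1\le h\le c\sqrt\lambda$ with $c$ small, then $z\in[1,\lambda]$ and $C_0z^{1-d}\le\frac14$. It follows that $\av{H\one}\ge2hz^{d-1}$, and division by $\lambda$ gives the claim. \qed

\section{The saturated ward}\label{app:sat}

Let $h\le\lambda$ be large enough for \eqref{eq:share} to hold, and let $h\ge2$. Then $n\asymp\lambda$. Under Algorithm~\ref{alg}, $Z$ is a finite Markov chain whose rates do not depend on $H$. We write $\cL$ for the generator of $(Z,H)$.

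The matrix $Q=T+\nu f$ is an irreducible generator with $\pi Q=0$, and $\pi\nu=1/(m\one)$. Put
\[
x=\frac{Z-n\pi}\omega\in\cX,\qquad w=\frac{Z-B}\omega,\qquad y=(xD_1,\ldots,xD_I),\qquad\rho=\frac n{\omega^2}.
\]
By Step 1, the queue at station $i$ is $(ZD_i-s_i)^+$. So \eqref{eq:share} gives $|w|\le C|y|$. Type $k$ is drawn at rate $\Lambda_k=f_kB\nu+\omega u_k\le Cn$. Since $B=n\pi+\omega(x-w)$ and $n\pi\nu\ge\lambda+(h-1)/(m\one)$, there is $c_1>0$ with
\begin{align}
\cL x&=(x-w)Q+u,\label{eq:drift}\\
\Lambda_k&\ge\lambda f_k+c_1h+\omega\big[f_k(x-w)\nu+u_k\big].\label{eq:rate}
\end{align}
The jumps of $x$ have size at most $2/\omega$ and total rate at most $Cn$. For a function $\Phi$ with locally Lipschitz gradient, Taylor's formula therefore gives
\begin{equation}\label{eq:taylor}
\cL\Phi(x)\le\nabla\Phi(x)\cdot\cL x+C\rho\operatorname*{ess\,sup}_{|x'-x|\le2/\omega}|\nabla^2\Phi(x')|.
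\end{equation}

\subsection{The holding room}

\begin{lemma}\label{lem:hold}
Let $0<\Delta\le Cn$, and let $\Psi$ be a function of $Z$ with jumps bounded by $C$. Suppose that $\Lambda_k\ge\lambda f_k+\Delta+\cL\Psi$ in every state. Then $\E H_k(t)/t\to0$, and for all $b\ge0$,
\[
\av{H_k}\le2b+\frac{Cn}\Delta\big(1+\av{(|\Psi|-b)^+}\big).
\]
\end{lemma}

\begin{proof}
The process $X=H_k+\Psi-b$ has bounded jumps at total rate at most $Cn$, and $\cL X\le-\Delta+\Lambda_k1_{\{H_k=0\}}$. Hence
\[
\cL(X^+)^2\le2X^+\cL X+Cn\le-2\Delta X^++Cn(|\Psi|-b)^++Cn.
\]
The right side is bounded above, so $\E(X^+(t))^2=O(t)$ and $\E H_k(t)/t\to0$. Dynkin's formula also gives $\av{X^+}\le(Cn/\Delta)(1+\av{(|\Psi|-b)^+})$. Now use $H_k\le X^++2b+(|\Psi|-b)^+$.
\end{proof}

\subsection{The neutral feedback}

Let $\varphi_j=\max\{-x_j/\pi_j,0\}$ and $F(x)=\sum_j\pi_j\varphi_j^2$. The function $\sqrt F$ is Lipschitz, and $\sqrt F\asymp|x|$ on $\cX$ because $x\one=0$.

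\begin{lemma}\label{lem:neutral}
In every state with $u=0$, we have $\cL F\le-cF+C\rho$.
\end{lemma}

\begin{proof}
Step 1 ensures $(x-w)_l\ge-\pi_l\varphi_l-1/\omega$ for all $l$. If $\varphi_j>0$, then also $(x-w)_j\le x_j=-\pi_j\varphi_j$. For such $j$, the signs of the entries of $Q$ give $(\cL x)_j\ge-\sum_l\pi_l\varphi_lQ_{lj}-C/\omega$. Using $\partial_jF=-2\varphi_j$, $Q\one=0$ and $\pi Q=0$, we find
\[
\nabla F\cdot\cL x\le-\sum_{l\ne j}\pi_lQ_{lj}(\varphi_l-\varphi_j)^2+C\sqrt F/\omega .
\]
At least one $\varphi_j$ is zero and $Q$ is irreducible, so the sum is at least $cF$. The claim follows from \eqref{eq:taylor}, Young's inequality and $\omega^{-2}\le\rho$.
\end{proof}

\begin{proof}[Proof of $h^*(\lambda)\le C\sqrt\lambda$]
Take $u=0$, $\omega=\sqrt n$ and $V=\sqrt{1+F}$. By concavity of the square root, $\cL V\le\cL F/(2V)\le-c|x|+C$. So \eqref{eq:rate} gives
\[
\Lambda_k\ge\lambda f_k+c_1h-C\omega|x|\ge\lambda f_k+c_1h-C\sqrt n+\cL(C'\omega V).
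\]
As $V$ is Lipschitz, Lemma~\ref{lem:hold} applies when $h$ is a large multiple of $\sqrt\lambda$.
\end{proof}

\section{Proof of Theorem~\ref{thm:wait}(ii)}\label{app:steer}

Let the ward be steerable of order $d$. We first split the linear part of \eqref{eq:drift} into chains of integrators and a stable remainder. We then construct a bounded control for the chains and combine it with the neutral feedback.

\subsection{A normal form}

\begin{lemma}\label{lem:normal}
There exist integers $1\le d_1,\ldots,d_I\le d$ and linear functionals $\xi=(\xi_{ij})_{1\le i\le I,\,1\le j\le d_i}$ on $\cX$, a projection $\eta$ of $\cX$ onto $\cS=\ker\xi$, a linear map $Q_0$ of $\cS$ whose eigenvalues have negative real parts, and a linear map $\bar u:\cX\times\mathbb R^I\to\cU$, with the following properties. The vector $(\xi_{11},\ldots,\xi_{I1})$ is an invertible linear function of $y$, and $\dot x=xQ+\bar u(x,v)$ satisfies
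\begin{equation}\label{eq:normal}
\xi_{ij}(\dot x)=\xi_{i,j+1}(x)+O(|y|)\ \ (j<d_i),\qquad
\xi_{id_i}(\dot x)=v_i,\qquad
\eta(\dot x)=\eta(x)Q_0+O(|\xi(x)|).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Chains.} Let $\cO$ be the column space of $D$. Call column vectors $\ell_1,\ldots,\ell_j$ a chain if $\ell_1\in\cO$ and, for all $a<j$, the vector $\ell_a$ vanishes on $\cK$ and $\ell_{a+1}-T\ell_a\in\cO$. The first elements of the chains of length $j$ form a subspace $\cO_j$, and $\cO=\cO_1\supseteq\cO_2\supseteq\cdots$. For a chain of length $j$,
\[
(z-T)\sum_{a=1}^jz^{-a}\ell_a=o_z-z^{-j}T\ell_j,
\]
where $o_z\in\cO$ tends to $\ell_1$ as $z\to\infty$. Hence $(z-T)^{-1}o_z$ is $O(z^{-j})$ on $\cK$. If $\ell_1\ne0$, this gives $\sigma(z)=O(z^{-j})$, and so $j\le d$. Thus $\cO_{d+1}=\{0\}$.

Since $\one\notin\cO_2$, there is a basis $\ell_{01}=\one,\ell_{11},\ldots,\ell_{I1}$ of $\cO$ that contains a basis of every $\cO_j$. Let $d_i$ be the largest $j$ with $\ell_{i1}\in\cO_j$, and fix chains $\ell_{i1},\ldots,\ell_{id_i}$. Note that $d_0=1$.

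We claim that the restrictions of $\ell_{0d_0},\ldots,\ell_{Id_I}$ to $\cK$ are linearly independent. Suppose that a non-trivial combination $\sum_ia_i\ell_{id_i}$ vanishes on $\cK$, and let $j=\max\{d_i:a_i\ne0\}$. Prefix the chains involved with zeros so that they have length $j$. Their combination is a chain whose last element vanishes on $\cK$, so it can be prolonged. Its first element $\sum_{i:d_i=j}a_i\ell_{i1}$ then lies in $\cO_{j+1}=\operatorname{span}\{\ell_{i1}:d_i>j\}$, which is impossible.

For $i\ge1$ put $\xi_{ij}(x)=x\ell_{ij}$. As $x\one=0$, the statement about $y$ holds. By the claim there are $u^1,\ldots,u^I\in\cU$ with $\xi_{ld_l}(u^i)=1_{\{i=l\}}$. For $j<d_i$ we have $Q\ell_{ij}=T\ell_{ij}$ and $u\ell_{ij}=0$ for all $u\in\cU$. Hence
\begin{equation}\label{eq:shift}
\xi_{ij}(xQ+u)=\xi_{i,j+1}(x)+O(|y|),\qquad j<d_i,\quad u\in\cU.
\end{equation}

\emph{The remainder.} Define $xQ_1=xQ-\sum_i\xi_{id_i}(xQ)u^i$. By \eqref{eq:shift}, $Q_1$ maps $\cS$ into itself. Let $\cU_0=\cU\cap\cS$. The test of Hautus \cite{Hautus} states that if, after complexification,
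\begin{equation}\label{eq:hautus}
\cS(z-Q_1)+\cU_0=\cS\qquad\text{for all $z$ with }\re z\ge0,
\end{equation}
then there is a real linear map $Q_2:\cS\to\cU_0$ such that all eigenvalues of $Q_0=Q_1+Q_2$ on $\cS$ have negative real parts.

To verify \eqref{eq:hautus}, take $x^0\in\cS$. Since $G(z)$ has full column rank, there is a row vector $u'$ supported on $\cK$ such that $x=(x^0+u')(z-T)^{-1}$ satisfies $xD=0$. So $x\in\cX$ and $y=0$. With $u=u'-(x\nu)f$ we have $zx=xQ+u+x^0$, and multiplication by $\one$ shows that $u\in\cU$. Now $\xi_{i1}(x)=0$, and \eqref{eq:shift} gives $\xi_{i,j+1}(x)=z\xi_{ij}(x)$. Hence $x\in\cS$. The vector $x(z-Q_1)-x^0=xQ-xQ_1+u$ thus lies in both $\cS$ and $\cU$, which proves \eqref{eq:hautus}.

The $u^i$ are independent modulo $\cS$, so there is a projection $\eta$ onto $\cS$ with $\eta(u^i)=0$ for all $i$. Set
\[
\bar u(x,v)=\sum_i\big(v_i-\xi_{id_i}(xQ)\big)u^i+\eta(x)Q_2.
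\]
Then $\dot x=xQ_1+\eta(x)Q_2+\sum_iv_iu^i$, and the first two relations in \eqref{eq:normal} hold. The third follows from $|x-\eta(x)|\le C|\xi(x)|$, which holds because $\xi$ is injective on $\ker\eta$.
\end{proof}

If $\dot x=0$ and $y=0$, then \eqref{eq:normal} gives in turn $\xi(x)=0$, $v=0$ and $\eta(x)=0$. So the linear map $(x,v)\mapsto(\dot x,y)$ is injective. Consequently there are linear functionals $\phi_k$ on $\cX$ with
\begin{equation}\label{eq:phi}
f_kx\nu+\bar u_k(x,v)=\phi_k(\dot x)+O(|y|),\qquad k\in\cK.
\end{equation}
This identity will show that the corrections to the case mix nearly cancel over time.

\subsection{A controllability function}

Let $K$ be the diagonal matrix with entry $d+1-j$ at position $(i,j)$.

\begin{lemma}\label{lem:gauge}
There are a continuous function $\tau(\xi)$, smooth and positive for $\xi\ne0$, and a function $v(\xi)$ that is bounded on $\{\tau\le1\}$, with the following properties. For $a>0$ we have $\tau(a^K\xi)=a\tau(\xi)$. At every $\xi\ne0$, the derivative of $\tau$ along the vector field
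\[
\dot\xi_{ij}=\xi_{i,j+1}\ \ (j<d_i),\qquad\dot\xi_{id_i}=v_i(\xi)
\]
is at most $-c$.
\end{lemma}

\begin{proof}
In block $i$, write the field as $J\xi_i+ev_i$, where $J$ is the shift matrix and $e$ the last unit column vector. With $g(t)=\exp(-Jt)e$, define the positive definite matrices
\[
\Gamma_i=\int_0^1gg^\top dt,\qquad\Sigma_i=\int_0^1(1-t)\,gg^\top dt .
\]
The entries of $g$ are $(-t)^{d_i-j}/(d_i-j)!$. Integrating $(1-t)(gg^\top)'$ and $t(1-t)(gg^\top)'$ by parts gives
\[
J\Sigma_i+\Sigma_iJ^\top=ee^\top-\Gamma_i,\qquad K_i\Sigma_i+\Sigma_iK_i=\Gamma_i+2(d-d_i)\Sigma_i .
\]
For $\xi\ne0$ and $\tau>0$, put $\zeta=\tau^{-K}\xi$. By the second identity, $\sum_i\zeta_i^\top\Sigma_i^{-1}\zeta_i$ has a negative derivative in $\tau$, and it decreases from $\infty$ to $0$. Let $\tau(\xi)$ be the point where it equals $1$, and let $\tau(0)=0$. This function is homogeneous as stated, and it is smooth for $\xi\ne0$ by the implicit function theorem.

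Put $b_i=\Sigma_i^{-1}\zeta_i$ and $v_i=-\frac12\tau^{d-d_i}e^\top b_i$, with $v(0)=0$. Along the field, $\tau\dot\zeta_i=J\zeta_i-\frac12ee^\top b_i-\dot\tau K_i\zeta_i$ and $\sum_ib_i^\top\dot\zeta_i=0$. Therefore
\[
\dot\tau=-\frac{\sum_ib_i^\top\Gamma_ib_i}{\sum_ib_i^\top\big(\Gamma_i+2(d-d_i)\Sigma_i\big)b_i}\le-c.\qedhere
\]
\end{proof}

From now on $\tau=\tau(\xi(x))$ and $\eta=\eta(x)$. Homogeneity gives
\begin{equation}\label{eq:hom}
\tau\asymp\max_{i,j}|\xi_{ij}|^{1/(d+1-j)},\qquad|\nabla\tau|\le C\tau^{1-d},\qquad|\nabla^2\tau|\le C\tau^{1-2d},
\end{equation}
where the last two bounds hold for $\tau>0$ in any fixed bounded range. If $\tau\le1$, it follows that $|y|+|w|\le C\tau^d$ and $|\xi|\le C\tau$.

\subsection{Drift near the ideal composition}

We may assume $\varepsilon<1$. Put $\varepsilon'=\varepsilon/(2d)$ and $q=\lceil1/\varepsilon'\rceil>d$. Constants may now depend on $q$. For a parameter $\tau_*\in(0,1)$, chosen below, let
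\begin{equation}\label{eq:omega}
\omega=\sqrt n\,\tau_*^{1/2-d},\qquad\text{so that}\qquad\rho=\tau_*^{2d-1},\quad\omega\tau_*^d=\sqrt{n\tau_*}.
\end{equation}
No constant will depend on $\tau_*$. The \emph{steering feedback} is $u=\bar u(x,v(\xi(x)))$. On $\{|x|\le1,\ \tau\le1\}$ it is bounded, and $B\nu=n\pi\nu+O(\omega)$. So there is $c_2\in(0,1]$ such that Step 3 defines probabilities on this set whenever
\begin{equation}\label{eq:feas}
\omega\le c_2n,\qquad\text{that is,}\qquad\tau_*^{2d-1}\ge1/(c_2^2n).
\end{equation}
We assume \eqref{eq:feas}. It implies $n\tau_*\ge1$, and hence $1/\omega\le\tau_*^d$.

By Lyapunov's theorem there is an inner product on $\cS$ with $(\eta Q_0,\eta)\le-c\|\eta\|^2$. Define
\[
\Phi_a=\big((\tau-\tau_*)^+\big)^{a+1}\quad(a\in\{d,q\}),\qquad V_1=\Phi_q+\|\eta\|^{q+1}.
\]
These functions are twice continuously differentiable. Suppose that $\tau\le2$ at $x$. By \eqref{eq:hom}, the value $\tau'$ of $\tau$ at a point within distance $2/\omega$ of $x$ satisfies $\tau'\le C(\tau+\tau_*)$. The Hessian of $\Phi_a$ at that point is zero if $\tau'\le\tau_*$, and at most $C(\tau')^{a+1-2d}$ otherwise. Since $\rho=\tau_*^{2d-1}$, \eqref{eq:taylor} gives
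\begin{equation}\label{eq:rem}
\cL\Phi_a\le\nabla\Phi_a\cdot\cL x+C\tau_*(\tau+\tau_*)^{a-1}\qquad\text{if }\tau\le2,
\end{equation}
whichever feedback is used.

\begin{lemma}\label{lem:local}
There is $r_0\in(0,1]$ such that $\tau<1$ on $\{|x|\le r_0\}$ and, in every state with $|x|\le r_0$ in which the steering feedback is used,
\[
\cL\Phi_a\le-c\tau^a+C\tau_*^a\quad(a\in\{d,q\}),\qquad\cL V_1\le-c|x|^{q+1}+C\tau_*^q .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:drift} and \eqref{eq:normal}, $\xi(\cL x)$ differs from the field of Lemma~\ref{lem:gauge} by $O(\tau^d)$. Hence $\nabla\tau\cdot\cL x\le-c+C\tau\le-c/2$ for $\tau>0$, if $r_0$ is small. This gives
\[
\nabla\Phi_a\cdot\cL x\le-c\big((\tau-\tau_*)^+\big)^a\le-c2^{-a}\tau^a+c\tau_*^a,
\]
and the first bound follows from \eqref{eq:rem} and Young's inequality. Similarly, $\eta(\cL x)=\eta Q_0+O(\tau)$ and $\rho\le\tau_*^2$ give
\begin{align*}
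\cL\|\eta\|^{q+1}&\le-c\|\eta\|^{q+1}+C\tau\|\eta\|^q+C\tau_*^2(\|\eta\|+\tau_*)^{q-1}\\
&\le-c\|\eta\|^{q+1}+C\tau^{q+1}+C\tau_*^{q+1}.
\end{align*}
Add the bound for $\Phi_q$, and decrease $r_0$ so that $C\tau^{q+1}$ is at most half of $c\tau^q$. The second bound then follows from $|x|\le C(\tau+\|\eta\|)$.
\end{proof}

\subsection{The global policy}

By \eqref{eq:hom}, $|x|\le C(\tau+\tau^d+\|\eta\|)$ on all of $\cX$. So if $|x|\ge r_0$, then either $\|\eta\|\ge c|x|$ or $\tau+\tau^d\ge c|x|$. In the second case $\tau$ is bounded away from zero, so $\tau\ge2\tau_*$ for small $\tau_*$. In both cases $V_1\ge c|x|$.

We can therefore fix $\alpha>0$ such that $V_0=\alpha(1+\sqrt F)$ satisfies $V_0<V_1$ on $\{|x|\ge r_0\}$ for all small $\tau_*$. Moreover, $V_1\le\tau^{q+1}+\|\eta\|^{q+1}\le\alpha$ on a fixed ball $\{|x|\le r_1\}$. Thus
\[
\{|x|\le r_1\}\subseteq\cR:=\{V_1\le V_0\}\subseteq\{|x|<r_0\}.
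\]
In Algorithm~\ref{alg} we use the feedback
\begin{equation}\label{eq:policy}
u(x)=\bar u\big(x,v(\xi(x))\big)\,1_{\{x\in\cR\}}.
\end{equation}

Let $V=\min\{V_0,V_1\}$. In any state, $\cL V$ is at most the drift of the function that attains the minimum there. On $\cR$ we apply Lemma~\ref{lem:local}. Outside $\cR$ we have $|x|>r_1$, so for small $\tau_*$ Lemma~\ref{lem:neutral} gives
\begin{equation}\label{eq:out}
\cL V\le\alpha\,\cL F/(2\sqrt F)\le-c|x|.
\end{equation}
Hence $\cL V\le-c\min\{|x|,|x|^{q+1}\}+C\tau_*^q$ in every state. As $Z$ is a finite chain,
\begin{equation}\label{eq:moment}
\av{\min\{|x|,|x|^{q+1}\}}\le C\tau_*^q .
\end{equation}

Next let $g=\tau^d$ on $\cR$ and $g=|x|$ outside $\cR$. We claim that, for a large constant $C_1$, the function $\tilde V=\min\{\Phi_d,1\}+C_1V$ satisfies
\begin{equation}\label{eq:cost}
\cL\tilde V\le-cg+C\tau_*^d .
\end{equation}
On $\cR$ this follows from Lemma~\ref{lem:local}, because $\Phi_d<1$ there and $\tau_*^q\le\tau_*^d$. Outside $\cR$, the drift of $\min\{\Phi_d,1\}$ is non-positive if $\Phi_d\ge1$. If $\Phi_d<1$, then $\tau\le2$ and $|\nabla\Phi_d|\le C$, so by \eqref{eq:rem} this drift is at most $C(1+|x|)\le C'|x|$. Now \eqref{eq:out} proves the claim.

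The function $\tilde V$ vanishes at the origin and is Lipschitz, uniformly in $\tau_*$. Indeed, by \eqref{eq:hom}, $\nabla\Phi_d$ is bounded on $\{\Phi_d\le1\}$ and $\nabla V_1$ is bounded on $\{|x|\le r_0\}$, while $V=V_0$ outside this ball.

\subsection{Completion of the proof}

In every state,
\[
f_k(x-w)\nu+u_k\ge\cL\phi_k-Cg .
\]
On $\cR$ this follows from \eqref{eq:phi}, because $\cL x=\dot x-wQ$ and $|y|+|w|\le C\tau^d$. Outside $\cR$ we have $u=0$, and all terms are $O(|x|)$. Combining this with \eqref{eq:rate}, \eqref{eq:omega} and \eqref{eq:cost}, we obtain constants $C_2$ and $C_3$ such that
\[
\Lambda_k\ge\lambda f_k+c_1h-C_2\sqrt{n\tau_*}+\cL\Psi_k,\qquad\Psi_k=\omega(\phi_k+C_3\tilde V).
\]
The jumps of $\Psi_k$ are bounded by a constant, and $|\Psi_k|\le C_4\omega|x|$. Now choose
\[
\tau_*=\min\Big\{\frac{(c_1h)^2}{4C_2^2\,n},\ n^{-\varepsilon'}\Big\}.
\]
This tends to zero as $\lambda\to\infty$. Since $\varepsilon'<1/(2d-1)$, condition \eqref{eq:feas} holds for large $\lambda$ when $h\ge C\lambda^\theta$ with $C$ large. Lemma~\ref{lem:hold} then applies with $\Delta=c_1h/2$, so the policy is stable. This proves the upper bound in Theorem~\ref{thm:hedge}(iii).

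To bound the holding queue, let $x_*=\tau_*n^{\varepsilon'}\le1$ and $b=C_4\omega x_*$. Then
\[
(|\Psi_k|-b)^+\le C_4\omega|x|1_{\{|x|>x_*\}}\le C_4\omega x_*^{-q}\min\{|x|,|x|^{q+1}\}.
\]
By \eqref{eq:moment}, the average of the right side is at most $C\omega n^{-q\varepsilon'}\le C$. Lemma~\ref{lem:hold} gives
\[
\av{H_k}\le Cn^{1/2+\varepsilon'}\tau_*^{3/2-d}+Cn/h .
\]
For $h\le\sqrt\lambda$ we have $\tau_*\ge cn^{-\varepsilon'}h^2/\lambda$ and $\lambda/h\le h(\lambda/h^2)^{d-1}$. Hence
\[
\av{H\one}\le C\lambda^{d\varepsilon'}h\,(\lambda/h^2)^{d-1}.
\]
As $d\varepsilon'=\varepsilon/2$, division by $\lambda$ proves Theorem~\ref{thm:wait}(ii) for large $\lambda$. \qed

\section{Proofs of the corollaries}\label{app:cor}

In both cases $G(z)$ is a $2\times2$ matrix whose norm is of order $1/z$ for $z\ge1$. Hence $\sigma(z)\asymp z|\det G(z)|$ for $z\ge1$.

\subsection{Proof of Corollary~\ref{cor:triage}}

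A phase records the flag $k\in\{0,1\}$, the number of visits begun, truncated at $j_0$, and either the stage of service or the fact that the patient is content. The return probabilities are those of $N$ given the flag, and they equal $p$ from visit $j_0$ on. After deleting unreachable phases we have a ward as in \S\ref{sec:model}.

Let $\hat g=(a\mu/(z+a\mu))^a$ be the transform of a visit. Put $\zeta=\hat g\,\delta/(z+\delta)$ and $t_k=\E[1+\zeta+\cdots+\zeta^{N-1}\mid\text{flag }k]$. The discounted needy and content times of type $k$ are $t_k(1-\hat g)/z$ and $(t_k-1)/\delta$. Therefore
\[
|\det G(z)|=\Big|\frac{1-\hat g}{\delta z}\,(t_1-t_0)\Big|.
\]
Write $\varpi(N)=\varpi(1)+\sum_{j\ge1}\Delta_j1_{\{N>j\}}$, where the $\Delta_j\ge0$ are not all zero and vanish for $j\ge j_0$. By lack of memory, $\E[\zeta^N1_{\{N>j\}}]=p^j\zeta^j\,\E\zeta^N$. Since $f_0f_1(t_1-t_0)$ is the covariance of $\varpi(N)$ and $(1-\zeta^N)/(1-\zeta)$, we obtain
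\[
t_1-t_0=\frac{(1-p)\zeta}{f_0f_1(1-p\zeta)}\sum_{j\ge1}\Delta_jp^j\,\frac{1-\zeta^j}{1-\zeta}.
\]
If $\re z\ge0$ and $z\ne0$, then $|\hat g|<1$ and $0<|\zeta|<1$. Every $1-\zeta^j$ then has positive real part, so $\det G(z)\ne0$. At $z=0$ all factors have positive limits. The ward is therefore steerable. As $z\to\infty$, we have $|\det G(z)|\asymp\zeta/z\asymp z^{-a-2}$, so $d=a+1$. Theorem~\ref{thm:hedge}(iii) completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:two}}

Put $\alpha_k=p_k\mu_k$. The discounted needy time of class $k$ is
\[
G_{k1}(z)=\frac{z+\delta_k}{(z+\mu_k)(z+\delta_k)-\alpha_k\delta_k},
\]
which is finite and non-zero for $\re z\ge0$. Moreover $G_{k0}=G_{k1}\,(1+\alpha_k/(z+\delta_k))$. Hence
\[
\det G(z)=G_{11}(z)G_{21}(z)\,\frac{(\alpha_1-\alpha_2)z+\alpha_1\delta_2-\alpha_2\delta_1}{(z+\delta_1)(z+\delta_2)}.
\]
The assumption $r_1<r_2$ means that $\alpha_1\delta_2>\alpha_2\delta_1$. If $\alpha_1>\alpha_2$, the only root of the numerator is negative and $|\det G(z)|\asymp z^{-3}$, so the ward is steerable with $d=2$. If $\alpha_1=\alpha_2$, the numerator is a positive constant, so the ward is steerable with $d=3$. If $\alpha_1<\alpha_2$, the root is positive and the ward is rigid. Theorem~\ref{thm:hedge} gives the three exponents. \qed

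\end{document}
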